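\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,lmodern,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Bl}{\mathrm{B}_{ij}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}

\title{\bf A complexity dichotomy for a class of quantum Wasserstein distances and convex roofs}
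\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum Wasserstein distances of Beatty and Stilck Fran\c{c}a minimize a cost between pure states over the joint decompositions of two density matrices. We determine the complexity of this problem, at inverse polynomial accuracy, for every cost on a fixed number of subsystems that is invariant under local isometries, has a polynomial Lipschitz constant, and does not increase when a local pure ancilla is discarded. If the cost depends only on the overlap of the two states, then a semidefinite program of size linear in the dimension and in $1/\eps$ achieves accuracy $\eps$. For every other such cost, the problem is NP-hard under Turing reductions, and any semidefinite approximation has size $2^{n^{\Omega(1)}}$ in local dimension $n$. In particular, both lower bounds hold for the convex roof of every nonconstant function of one pure state with the same invariance and regularity. We also prove that the distances induced by the quantum Hamming metric on qubits are NP-hard to approximate within any constant factor, for every order $p\in[1,\infty]$.
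\end{abstract}

\section{Introduction}

Optimal transport between two finitely supported measures is a linear program, whatever the ground cost. One can therefore choose the cost for its geometric meaning and still rely on efficient algorithms \cite{PC19}.

Several quantum versions of the theory are now available. The coupling problems of \cite{DT21,FECZ22} and the order $1$ norm of \cite{DMTL21} are semidefinite programs. Beatty and Stilck Fran\c{c}a \cite{BF26} follow another route; see also \cite{TP23}. They start from a metric $d$ on pure states and minimize the average of $d^p$ over the joint pure state decompositions of two density matrices. This is a convex roof construction \cite{Bor25}. It applies to every order $p$ and to many geometries, including the trace distance and the quantum Hamming metric of a multipartite system. Following common usage we call the result $W_p^d$ a distance, although the triangle inequality is not automatic. For $p=2$ and the Frobenius metric, it was proved in \cite{Mil26}.

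On the computational side, Chhatoi and Magron \cite{CM25} cast the latter case as a \textit{Generalized Moment Problem} on the bi-sphere and approximate it with the \textit{moment-SOS hierarchy}. The error at order $t$ is $O(1/t^2)$ \cite{Mag25}, but this guarantee requires $t$ to grow with the dimension, and thus programs of exponential size. The authors of \cite{CM25} also ask how to extract transport plans and how to handle other orders, in particular $p=\infty$. Their work raises a basic question: for which costs is an exponential effort necessary?

Linear optimization over separable states is NP-hard \cite{Gur03,Gha10} and has no small semidefinite formulation \cite{HNW19,GHR26}. These results do not answer the question, because they treat the objective as part of the input. In a transport problem the cost is fixed and only the marginals vary. The hardness results known to us for fixed costs concern particular functions whose extreme values single out a hard set, such as separable states for entanglement measures \cite{Hua14}, or mixtures of maximally entangled states \cite{LW20}.

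In this article we answer the question for all costs that satisfy three axioms: invariance under local isometries, a polynomial Lipschitz bound, and a weak form of local data processing. In the spirit of the classification of local Hamiltonians in \cite{CM16}, the answer depends on a single symmetry property. Costs invariant under \emph{all} unitaries have small semidefinite approximations, and this includes the cost of \cite{CM25}. Every other cost in the class is intractable at inverse polynomial accuracy. The main difficulty is that nothing is known about such a cost except that it varies under some unitary. We build two subspaces on which this one variation encodes an arbitrary quadratic program over the simplex, and we use local unitaries to cancel the unwanted terms to first order.

\paragraph{Outline and contributions.}
Section~\ref{sec:prelim} recalls facts on semidefinite representations and defines our class of costs. Section~\ref{sec:main} proves the dichotomy (Theorem~\ref{thm:main}) for a fixed number of subsystems, and derives the hardness of convex roofs (Corollary~\ref{cor:roof}). On the tractable side we also extract nearly optimal plans and give a formula for $p=\infty$. Theorem~\ref{thm:ham} treats the Hamming metric on a growing number of qubits. Section~\ref{sec:concl} returns to our examples and lists open questions.

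\section{Preliminaries and problem statement}\label{sec:prelim}

\subsection{Preliminaries on semidefinite representations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm. Standard basis vectors are denoted by $e_i$, and $\cD(\cH)$ is the set of density matrices on $\cH$.

A \textit{spectrahedron of size $R$} is the set $\cZ$ of positive semidefinite elements of an affine space $\mathcal L$ of real symmetric $R\times R$ matrices. A function $F:\cD(\cH)^2\to\R$ has a \textit{semidefinite representation of size $R$} if
\begin{equation}\label{eq:rep}
F(\rho,\nu)=\inf\{\ell(Z): Z\in\cZ,\ \pi(Z)=(\rho,\nu)\}
\end{equation}
for such a set $\cZ$ and affine maps $\ell,\pi$ with $\pi(\cZ)=\cD(\cH)^2$. Complex Hermitian blocks are allowed at the price of doubling their size. Every moment relaxation in \cite{CM25} has this form.

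After restricting all matrices to the sum of the ranges of the elements of $\cZ\neq\emptyset$, we may assume that $\cZ$ contains a positive definite matrix. By strong duality, an affine function $\ell$ is then nonnegative on $\cZ$ if and only if
\begin{equation}\label{eq:dual}
\ell(Z)=\Tr(YZ)+y\quad\text{on }\mathcal L,\qquad\text{for some }Y\succeq0,\ y\ge0.
\end{equation}
The \textit{psd rank} of a nonnegative matrix $(a_{S\sigma})$ is the least size of real positive semidefinite matrices $A_S,B_\sigma$ with $a_{S\sigma}=\Tr(A_SB_\sigma)$. The next standard fact follows from \eqref{eq:dual}; see \cite{GPT13}.

\begin{lemma}\label{lem:fact}
Let $Z_S$ be points of a spectrahedron of size $R$, and let $\ell_\sigma$ be affine functions that are nonnegative on it. Then $(\ell_\sigma(Z_S))_{S,\sigma}$ has psd rank at most $R+1$.
\end{lemma}

A \textit{pseudo-density of degree $q$} is a function $P:\{0,1\}^q\to\R$ with $\mathbb E P=1$ and $\mathbb E(Pg^2)\ge0$ whenever $\deg g\le q/2$, where $\mathbb E$ is the uniform average.

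\begin{theorem}[{\cite[Theorems 3.8 and 5.3]{LRS15}}]\label{thm:LRS}
\begin{itemize}
\item[(i)] Let $f:\{0,1\}^q\to[0,1]$ and $\delta\in(0,1]$, and assume that $\mathbb E(Pf)<-\delta$ for a pseudo-density $P$ of degree $q$. For $v\ge2q$, the matrix $(f(\sigma_S))$, indexed by the $q$-subsets $S$ of $\{1,\dots,v\}$ and by $\sigma\in\{0,1\}^v$, has psd rank at least
\[
\Big(\frac{c_0\,\delta\, v}{q^3\|P\|_\infty\log v}\Big)^{q/4}\Big(\frac{\delta}{\|P\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef},
\]
where $c_0>0$ is an absolute constant.
\item[(ii)] For odd $q\ge3$ there is a pseudo-density $P$ of degree $q$ with $\|P\|_\infty\le q^{3/2}$ and $\mathbb E[P\cdot(\sum_i\sigma_i-q/2)^2]=0$.
\end{itemize}
\end{theorem}

As in \cite{GHR26}, we use a shifted knapsack function. For odd $q$, the function
\begin{equation}\label{eq:knap}
f_q(\sigma)=q^{-2}\Big(\big(\textstyle\sum_i\sigma_i-\frac q2\big)^2-\frac18\Big)
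\end{equation}
takes values in $[1/(8q^2),1]$. Theorem~\ref{thm:LRS} with $\delta=1/(9q^2)$ and $v=q^7$ shows that $(f_q(\sigma_S))$ has psd rank at least $2^q$ for large $q$.

\subsection{Quantum transport costs}

Fix a number $m\ge2$ of subsystems, called \textit{sites}. We consider all spaces $\cH=\C^{n_1}\otimes\dots\otimes\C^{n_m}$, and write $\cH_n=(\C^n)^{\otimes m}$. A \textit{cost} $c$ assigns a real number to each pair of unit vectors $x,y$ in each such space, depending only on $xx^*$ and $yy^*$.

\begin{definition}[\cite{BF26}]
A transport plan between $\rho,\nu\in\cD(\cH)$ is a finite family $\{(\omega_l,x_l,y_l)\}_l$ of positive weights and unit vectors with $\sum_l\omega_lx_lx_l^*=\rho$ and $\sum_l\omega_ly_ly_l^*=\nu$. With infima taken over all plans, we set
\[
T_c(\rho,\nu)=\inf\sum_l\omega_l\,c(x_l,y_l).
\]
For a metric $d$ on pure states, $W_p^d=(T_{d^p})^{1/p}$ if $1\le p<\infty$, and $W_\infty^d(\rho,\nu)=\inf\max_l d(x_l,y_l)$.
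\end{definition}

\begin{definition}
A cost $c$ is \emph{admissible} if it has the following properties.
\begin{itemize}
\item[(A1)] $c(Ux,Uy)=c(x,y)$ for every product $U=U_1\otimes\dots\otimes U_m$ of isometries.
\item[(A2)] There is a constant $C$ such that $c$ is $C(\dim\cH)^C$-Lipschitz in each argument.
\item[(A3)] $c(z\otimes x,z'\otimes y)\ge c(x,y)$ whenever $z,z'$ are unit vectors of an ancilla attached to one site.
\end{itemize}
An admissible cost is an \emph{overlap cost} if it is invariant under all unitaries of each $\cH$. Equivalently, $c(x,y)=h(|x^*y|)$ for a single function $h:[0,1]\to\R$.
\end{definition}

\begin{example}[Frobenius costs]\label{ex:frob}
Let $X=xx^*-yy^*$, and let $X_{(a)}$ be its marginal on site $a$. For $\kappa\ge0$, the quartic cost $c_\kappa(x,y)=\|X\|_2^2+\kappa\sum_a\|X_{(a)}\|_2^2$ is admissible. For (A3), expand the squares: each cross term is nonpositive, and an ancilla multiplies it by $1$ or by $|z^*z'|^2$. The cost $c_0=2-2|x^*y|^2$ is the squared Frobenius distance considered in \cite{CM25}. (The formula displayed there contains an entrywise conjugation, which we read as an adjoint.)
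\end{example}

\begin{example}[Hamming metric]\label{ex:ham}
For traceless Hermitian $X$, the norm of \cite{DMTL21} is
\[
\|X\|_{W_1}=\tfrac12\min\Big\{\sum_a\|X_a\|_1:\ X=\sum_aX_a,\ X_a^*=X_a,\ \Tr_aX_a=0\Big\},
\]
and $\dH(x,y)=\|xx^*-yy^*\|_{W_1}$ is the Hamming metric of \cite{BF26}. We recall two bounds:
\begin{equation}\label{eq:hambounds}
\|X\|_{W_1}\le|J|\,\|X\|_1\ \text{ if }\Tr_JX=0,\qquad \|X\|_{W_1}\ge\Tr(\phi X).
\end{equation}
Here $J$ is a set of sites, and $\phi$ is diagonal and $1$-Lipschitz for the classical Hamming distance. For the first bound, depolarize the sites of $J$ one by one and telescope. For the second, note that $\phi$ is within $1/2$ of a function that ignores site $a$. The first bound gives (A2). Channels acting on one site contract the norm, which gives (A1) and (A3).
\end{example}

\begin{example}[Convex roofs]\label{ex:roof}
Let $f$ be a function of one pure state that is invariant under local isometries and Lipschitz as in (A2). Then $c(x,y)=f(x)$ is admissible, and $T_c(\rho,\nu)$ is the convex roof of $f$ at $\rho$.
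\end{example}

\section{Main results}\label{sec:main}

In computational statements the cost is fixed. The input consists of $\rho$ and $\nu$, given as full matrices with rational real and imaginary parts.

\begin{theorem}\label{thm:main}
Let $c$ be an admissible cost on $m\ge2$ sites.
\begin{itemize}
\item[(i)] Assume that $c=h(|x^*y|)$ is an overlap cost. For all $\cH$ and $\eps\in(0,1)$, the function $T_c$ is uniformly within $\eps$ of a function with a semidefinite representation of size $O(\dim\cH/\eps)$. If $h$ is computable in polynomial time, then $T_c$ can be computed within $\eps$ in time polynomial in $1/\eps$ and the input size.
\item[(ii)] Assume that $c$ is not an overlap cost. Then there is a constant $C$ with the following properties.
\begin{itemize}
\item[(a)] Computing $T_c$ on $\cH_n$ within $n^{-C}$ is NP-hard under polynomial time Turing reductions. If $c=d$ is a metric, the same holds for $W_p^d$, for every $p\in[1,\infty]$.
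\item[(b)] For large $n$, if $|F-T_c|\le n^{-C}$ on $\cD(\cH_n)^2$, then every semidefinite representation of $F$ has size at least $2^{n^{1/22}}$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:roof}
Let $f$ be as in Example~\ref{ex:roof}, and not constant. For some $C$, approximating the convex roof of $f$ on $\cH_n$ within $n^{-C}$ is NP-hard under Turing reductions and requires semidefinite programs of size $2^{n^{\Omega(1)}}$.
\end{corollary}

\begin{proof}
If $c(x,y)=f(x)$ were an overlap cost, then $f(x)=c(x,x)=h(1)$ would be constant. Apply Theorem~\ref{thm:main}(ii), noting that a dummy marginal $\nu$ adds only $2n^m$ to the size of a representation.
\end{proof}

\subsection{Semidefinite programs for overlap costs}

Let $c=h(|x^*y|)$ be an overlap cost. By (A3), $h$ is nonincreasing. By (A2) in dimension two, $\theta\mapsto h(\cos\theta)$ has a Lipschitz constant $\Lambda$ on $[0,\pi/2]$. For an integer $t\ge1$ put $s_j=1-(j/t)^2$, and consider
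\begin{equation}\label{eq:sdp}
\begin{aligned}
T_{c,t}(\rho,\nu)=\min\quad&\sum_{j=1}^th(s_j)\Tr X_j\\
\text{s.t.}\quad&\begin{pmatrix}X_j&Z_j\\Z_j^*&Y_j\end{pmatrix}\succeq0,\quad \Tr X_j=\Tr Y_j,\quad\re\Tr Z_j\ge s_j\Tr X_j,\\
&\textstyle\sum_jX_j=\rho,\quad\sum_jY_j=\nu.
\end{aligned}
\end{equation}
The rounding step below is the complex rank-one decomposition of \cite{HZ07}. A version with one constraint is used for the fidelity in \cite{TP25}, and a dual form of the same block matrix appears in \cite{Mil26}.

\begin{proposition}\label{prop:easy}
Each feasible point of \eqref{eq:sdp} yields a transport plan whose cost is at most its objective value, and $T_c\le T_{c,t}\le T_c+2\Lambda/t$. If $c=d$ is a metric, then $W_\infty^d(\rho,\nu)=h(\|\rho^{1/2}\nu^{1/2}\|_1)$.
\end{proposition}

\begin{proof}
Let $G$ be a nonzero block of a feasible point, and let $s=\re\Tr Z_j/\Tr X_j\ge s_j$. Let $Q$ be the matrix of the complex-valued form
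\[
\|x\|^2-\|y\|^2+\mathbf i\,(\re y^*x-s\|x\|^2)
\]
on $\cH\oplus\cH$. The matrix $G^{1/2}QG^{1/2}$ is traceless, so it has zero diagonal in some orthonormal basis $(b_l)$ \cite{Fil69}. The form thus vanishes at each $G^{1/2}b_l$. Each nonzero one of these vectors equals $\sqrt{\omega_l}\,(x_l,y_l)$ with unit $x_l,y_l$ and $|x_l^*y_l|\ge s$, and their outer products sum to $G$. Doing this for all blocks gives the plan.

Conversely, take any plan and choose phases so that $y_l^*x_l\ge0$. Assign each atom to an index $j\geq 1$ with $s_j\le y_l^*x_l\le s_{j-1}$, and sum the outer products of the vectors $\sqrt{\omega_l}\,(x_l,y_l)$ in each group. This is a feasible point. Since $\arccos s_j-\arccos s_{j-1}\le2/t$, its value exceeds the cost of the plan by at most $2\Lambda/t$.

Finally, $s_*=\|\rho^{1/2}\nu^{1/2}\|_1$ is the maximum of $\re\Tr Z$ subject to $\left(\begin{smallmatrix}\rho&Z\\Z^*&\nu\end{smallmatrix}\right)\succeq0$ \cite{Wat13}. Hence every plan has an atom with overlap at most $s_*$. Rounding a maximizer as above gives a plan whose overlaps are all at least $s_*$.
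\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Only the running time remains. We first check that replacing $\rho$ by $\rho'$ changes $T_c$ by $O(\Lambda\sqrt{\delta})$, where $\delta=\|\rho-\rho'\|_1$. After padding with zero columns, the matrix with columns $\sqrt{\omega_l}x_l$ equals $\rho^{1/2}W$ with $WW^*=I$. Write the columns of $\rho'^{1/2}W$ as $\sqrt{\omega'_l}x'_l$. The two matrices are within $\sqrt\delta$ in Frobenius norm, by the Powers--St{\o}rmer inequality. Couple $x'_l$ to $y_l$ with weight $\min(\omega_l,\omega'_l)$, and couple the remaining mass $O(\sqrt\delta)$ arbitrarily. This proves the claim, and the same holds for $\nu$.

We may thus assume $\rho,\nu\succeq2\delta I$, where now $\delta$ is of order $\eps^2/\dim\cH$. The feasible set of \eqref{eq:sdp} is bounded. Take $X_j=Y_j=\delta I/t$ and $Z_j=(1+s_1)X_j/2$ for $j<t$, let $X_t,Y_t$ be the remainders, and take $Z_t=\delta I/2$. This point satisfies all inequalities with inverse polynomial slack. The ellipsoid method \cite{GLS88} therefore solves \eqref{eq:sdp}, with $t=O(1/\eps)$, to the required accuracy in polynomial time.
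\end{proof}

\subsection{A direction along which the cost varies}

Single out a site $b$. Let $\cK$ be the tensor product of the other sites, and $k=\dim\cK$. We identify a vector $x_l\in\cH$ with a $k\times n_b$ matrix $X_l$. The \textit{reduced Gram matrix} of a pair $(x_1,x_2)$ is
\[
\Gamma=(\Tr_bx_ix_j^*)_{i,j=1}^2=(X_iX_j^*)_{i,j=1}^2 .
\]
It lies in the convex set $\cG(\cK)$ of positive semidefinite matrices on $\cK\oplus\cK$ whose diagonal blocks have trace one. Every $\Gamma\in\cG(\cK)$ arises from the two block rows of $\Gamma^{1/2}$. Two pairs in $\cH$ with the same $\Gamma$ differ by a unitary at site $b$. By (A1) and (A2), the cost is therefore a continuous function of $\Gamma$, which we also write $c(\Gamma)$.

For $i,j\in\{1,2\}$ and any square matrix $Y$, put $\Bl(Y)=e_ie_j^*\otimes Y+e_je_i^*\otimes Y^*$. Let $H$ be a traceless matrix on a site $a\ne b$, and let $H'$ be any matrix on the remaining $m-2$ sites (a scalar if $m=2$). Set
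\begin{equation}\label{eq:DE}
D=H^*\otimes H',\qquad E=[H,H^*]\otimes H'.
\end{equation}
Both matrices are traceless. We call $\Bl(E)$ an \textit{elementary direction}. Given a segment $\Gamma_\tau=\Gamma_0+\tau\Bl(E)$, $\tau\in[0,1]$, in $\cG(\cK)$, let $\psi_1^\tau,\psi_2^\tau$ be the block rows of $\Gamma_\tau^{1/2}$. Define
\[
g(\tau,s)=c(z_1\otimes\psi_1^\tau,\,z_2\otimes\psi_2^\tau),\qquad s=|z_1^*z_2|,
\]
where the unit vectors $z_1,z_2$ are attached to site $a$. By (A1) and (A2), $g$ is well defined and continuous on $[0,1]^2$. By (A3), $g(\tau,s)\ge g(\tau,1)=c(\Gamma_\tau)$.

\begin{lemma}\label{lem:seed}
If $c$ is admissible and not an overlap cost, then there are such a segment with $\|D\|\le1/8$, and constants $\gamma,s_0>0$, such that $g(0,1)\ge g(1,1)+6\gamma$ and, if $i\ne j$,
\begin{equation}\label{eq:sep}
g(\tau,s)\ge g(\tau,1)+6\gamma\qquad\text{for all }\tau\in[0,1],\ s\le s_0 .
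\end{equation}
\end{lemma}

\begin{proof}
Call a direction \textit{active} if $c$ is nonconstant on some segment of $\cG(\cK)$ parallel to it. For orthonormal $u,u'$ and $H=uu'^*$ we have $[H,H^*]=uu^*-u'u'^*$. Hence the matrices $E$, over all sites $a\ne b$, span the traceless matrices on $\cK$. They do so over $\R$, because $H'$ absorbs scalars. The elementary directions thus span the Hermitian matrices with four traceless blocks, and those with $i=j$ span the block diagonal ones among them.

Suppose that no elementary direction is active, for any sites and dimensions. Then $c$ is locally constant, hence constant, on the positive definite elements of $\cG(\cK)$ with a given value of $\Tr\Gamma_{12}=x_2^*x_1$. If this value has modulus less than one, such elements exist and are dense in the corresponding fiber. By continuity $c$ is unitarily invariant, a contradiction.

If some direction with $i=j$ is active, take a segment parallel to it whose endpoints have different costs. Otherwise, the same argument shows that for \emph{every} site and all dimensions, $c$ is constant on the pairs for which the partial trace of $x_1x_2^*$ over that site vanishes. Take a segment with $i\ne j$ on which $c$ is nonconstant. The previous observation, applied to site $a$ with its ancilla, shows that $g(\tau,0)$ is a constant $c_\perp$. The function $g(\cdot,1)\le c_\perp$ is continuous and nonconstant. So there is a closed subsegment on which it is less than $c_\perp$ and has different values at the endpoints. Compactness gives \eqref{eq:sep} there for small $\gamma,s_0$.

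In both cases, rescaling $H'$ lets us parametrize the segment by $[0,1]$ with $g(0,1)>g(1,1)$, and we take $\gamma$ small. Replacing $(H,H')$ by $(\theta H,\theta^{-2}H')$ preserves $E$ and divides $D$ by $\theta$.
\end{proof}

\subsection{Encoding a quadratic program in two subspaces}

Let $\cM_N$ be the set of real symmetric $N\times N$ matrices with $\|M\|\le1/2$. Following \cite{MS65}, we encode combinatorial problems in the value
\[
\mu(M)=\min\{u^TMu:\ u\ge0,\ \textstyle\sum_pu_p=1\}.
\]
For a unit vector $\zeta\in\C^N$, let $u(\zeta)=(|\zeta_p|^2)_p$. With $\circ$ the entrywise product, define
\[
L_M(X)=\tfrac12\big(\Tr(X)I+X-\Diag(M\diag X)-M\circ X\big).
\]
This map preserves Hermiticity and depends affinely on $M$.

\begin{lemma}\label{lem:L}
For $M\in\cM_N$ and unit vectors $\zeta,\zeta'$, one has $\|L_M(\zeta\zeta'^*)\|\le1-\mu(M)$. If $u(\zeta)$ attains $\mu(M)$, then $L_M(\zeta\zeta^*)\zeta=(1-\mu(M))\zeta$.
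\end{lemma}

\begin{proof}
The Hermitian form $\langle X,Y\rangle=\Tr(X^*L_M(Y))$ is positive semidefinite, because $\|M\|\le1/2$ and $|M_{pq}|\le1/2$. Put $u=u(\zeta)$, $u'=u(\zeta')$ and $\chi=\zeta\circ\overline{\zeta'}$. Expanding gives
\[
\langle\zeta\zeta'^*,\zeta\zeta'^*\rangle=\tfrac12\big(1+|\zeta^*\zeta'|^2-u^TMu'-\chi^*M\chi\big)=\langle\zeta\zeta^*,\zeta'\zeta'^*\rangle .
\]
For $\zeta'=\zeta$ this equals $1-u^TMu\le1-\mu(M)$. The Cauchy--Schwarz inequality, applied to the right-hand side, gives the same bound for all $\zeta,\zeta'$. A second application gives $|x^*L_M(\zeta\zeta'^*)y|=|\langle xy^*,\zeta\zeta'^*\rangle|\le1-\mu(M)$ for all unit $x,y$.

Finally, $(L_M(\zeta\zeta^*)\zeta)_p=(1-(Mu)_p)\zeta_p$. At a minimizer, $(Mu)_p=\mu(M)$ whenever $u_p>0$.
\end{proof}

The next result is the core of the paper. We state it for small perturbations $\tilde c$ of the cost, as needed in Section~\ref{sec:sdplb}.

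\begin{proposition}\label{prop:core}
Let $c$ and $\gamma$ be as in Lemma~\ref{lem:seed}, and let $\alpha\ge1$ be an integer. There is an integer $C$ such that the following holds for large $n$ and $1\le N\le n^{1/3}$, with $\beta=n^{-C}$.

Let $\tilde c$ be a function on pairs of pure states of $\cH_n$ that is invariant under local unitaries, is $n^\alpha$-Lipschitz in each argument, and satisfies $|\tilde c-c|\le\gamma$. Then there are $w\in\R$ and, for each $M\in\cM_N$, isometries $V_1^M,V_2^M:\C^N\to\cH_n$ such that:
\begin{itemize}
\item[(a)] if $\mu(M)\ge n^{-\alpha}$, then $\tilde c(V_1^M\zeta_1,V_2^M\zeta_2)\ge w+10\beta$ for all unit $\zeta_1,\zeta_2$;
\item[(b)] if $\mu(M)=0$ is attained at $u(\zeta)$, then $\tilde c(V_1^M\zeta,V_2^M\zeta)\le w+\beta$;
\item[(c)] there are Hermitian matrices $\Pi_l^M$, affine in $M$, with $\|V_l^M(V_l^M)^*-\Pi_l^M\|\le n^{-\alpha}\beta$ for $l=1,2$;
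\item[(d)] given rational $M$ and $O(\log n)$ bits of advice independent of $M$, one can compute $w,V_1^M,V_2^M$ to any fixed inverse polynomial accuracy in polynomial time.
\end{itemize}
\end{proposition}

\begin{proof}
Keep the data of Lemma~\ref{lem:seed}. Put $\eta=n^{-2\alpha-1}$ and $\lambda=\eta/(6Nk(1-\eta))$. A parameter $\eps\in(0,1/n]$ will be fixed at the end. We write $\poly$ for a power of $n$ whose exponent depends only on $c$ and $\alpha$. Neither these exponents nor the threshold for $n$ depend on $\eps$.

\medskip\noindent\textit{Step 1: a model family.}
Attach a register $\C^{6N}$ to site $a$, and put $\cK'=\C^{6N}\otimes\cK$. All local dimensions used below are $O(N^2)$, hence at most $n$. We may therefore embed each site into $\C^n$ and regard $\tilde c$ as a function on $\cG(\cK')$.

For a pair $z=(z_1,z_2)$ of unit vectors in $\C^{6N}$, let $J_z=(z_1\otimes I)\oplus(z_2\otimes I)$ map $\cK\oplus\cK$ into $\cK'\oplus\cK'$. For $\tau\in[0,1]$ and a matrix $K$ on $\C^{6N}$ with $\|K\|\le2\eps$, define
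\[
\Theta(\tau,K,z)=(1-\eta)J_z\Gamma_\tau J_z^*+\frac{\eta}{6Nk}\Big(I+\Bl\big((z_j^*z_i)\,I\otimes D+K\otimes E\big)\Big).
\]
Since $D,E$ are traceless and $\|D\|\le1/8$, this matrix lies in $\cG(\cK')$ and is at least $\frac{\eta}{12Nk}I$. The square root is $\poly$-Lipschitz on matrices with this lower bound, so $\tilde c$ is $\poly$-Lipschitz on them as well.

The matrix $\Theta$ is realized by vectors $\sqrt{1-\eta}\,z_l\otimes\psi_l^\tau\oplus\sqrt\eta\,\chi_l$, with unit $\chi_l$ and the direct sum taken at site $b$. These are within $\sqrt{2\eta}$ of $z_l\otimes\psi_l^\tau$. Hence, for large $n$,
\begin{equation}\label{eq:close}
|\tilde c(\Theta(\tau,K,z))-g(\tau,|z_1^*z_2|)|\le2\gamma .
\end{equation}
Since $J_z\Bl(E)J_z^*=\Bl(z_iz_j^*\otimes E)$, we also have the exact identity
\begin{equation}\label{eq:slide}
\Theta(\tau,\theta z_iz_j^*,z)=\Theta(\tau+\lambda\theta,0,z)\qquad(0\le\theta\le\eps,\ \tau+\lambda\theta\le1).
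\end{equation}

\medskip\noindent\textit{Step 2: choice of the threshold.}
For $0\le r\le\eps$, let
\[
\varphi(\tau,r)=\min\{\tilde c(\Theta(\tau,K,z)):\ \|K\|\le r,\ \|z_1\|=\|z_2\|=1\}.
\]
By \eqref{eq:close} and (A3), $|\varphi(\tau,r)-g(\tau,1)|\le2\gamma$. Hence $\varphi(0,0)-\varphi(1,0)\ge2\gamma$. Cut $[0,1]$ into $\lceil1/(\lambda\eps)\rceil$ equal intervals. On one of them, say $[\tau,\tau']$, the function $\varphi(\cdot,0)$ drops by at least $\gamma\lambda\eps$. By \eqref{eq:slide}, $\varphi(\tau,\eps)\le\varphi(\tau',0)$, and so
\[
\varphi(\tau,0)-\varphi(\tau,\eps)\ge\gamma\lambda\eps .
\]
Fix this $\tau$, and consider the radii $(1-n^{-\alpha})^l\eps$ for $0\le l\le n^{\alpha+1}$. The last one is at most $e^{-n}\eps$. By the Lipschitz bound, the value of $\varphi(\tau,\cdot)$ there is within $\gamma\lambda\eps/2$ of $\varphi(\tau,0)$. Thus one of these radii $r$ satisfies
\begin{equation}\label{eq:drop}
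\varphi(\tau,(1-n^{-\alpha})r)-\varphi(\tau,r)\ge\frac{\gamma\lambda\eps}{2n^{\alpha+1}}\ge10\beta,\qquad\beta:=\eps\,n^{-3\alpha-3}.
\end{equation}
Put $w=\varphi(\tau,r)$, and let $(K,z)$ attain this value. By \eqref{eq:close}, $g(\tau,|z_1^*z_2|)\le g(\tau,1)+4\gamma$. The number $s=z_j^*z_i$ therefore satisfies $|s|>s_0$ if $i\ne j$, by \eqref{eq:sep}, and $s=1$ if $i=j$.

Choose an isometry $Q:\C^6\to\C^{6N}$ whose range contains $z_l$, $Kz_l$ and $K^*z_l$ for $l=1,2$. Put $\xi_l=Q^*z_l$ and $K_0=Q^*KQ$. Then $\xi_1,\xi_2$ are unit vectors and $\|K_0\|\le r$.

\medskip\noindent\textit{Step 3: the isometries.}
For $X\in\C^{N\times N}$, define a matrix on $\cK'=\C^N\otimes\C^6\otimes\cK$ by
\[
\Psi_M(X)=s\Tr(X)\,I\otimes D+L_M(X)\otimes K_0\otimes E,
\]
and put
\[
G_M=I+\Bl\Big(\sum_{p,q=1}^Ne_pe_q^*\otimes\Psi_M(e_pe_q^*)\Big).
\]
By Lemma~\ref{lem:L}, the inner sum is $s\,I\otimes I\otimes D+O(N^2\eps)$. So $G_M\succeq I/2$ for large $n$. Let $S_1,S_2$ be the block rows of $G_M^{1/2}$, and define
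\begin{equation}\label{eq:V}
V_l^M\zeta=\sqrt{1-\eta}\;\zeta\otimes\xi_l\otimes\psi_l^\tau\ \oplus\ \sqrt{\tfrac{\eta}{6Nk}}\;(\zeta^T\otimes I)S_l .
\end{equation}
The second term is a matrix with rows indexed by $\cK'$. Its column index belongs to site $b$, where the direct sum is taken. The maps \eqref{eq:V} are linear in $\zeta$. Multiplying the inner sum by $\zeta^T\otimes I$ on the left and by $(\zeta'^T\otimes I)^*$ on the right gives $\Psi_M(\zeta\zeta'^*)$. Hence, for unit $\zeta_1,\zeta_2$, the reduced Gram matrix of $(V_1^M\zeta_1,V_2^M\zeta_2)$ is exactly
\begin{equation}\label{eq:gram}
\Theta\big(\tau,\ L_M(\zeta_i\zeta_j^*)\otimes K_0,\ (\zeta_1\otimes\xi_1,\zeta_2\otimes\xi_2)\big).
\end{equation}
Its diagonal blocks have trace one, so the $V_l^M$ are isometries. If $\mu(M)\ge n^{-\alpha}$, the middle argument of \eqref{eq:gram} has norm at most $(1-n^{-\alpha})r$ by Lemma~\ref{lem:L}. Together with \eqref{eq:drop}, this proves (a).

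\medskip\noindent\textit{Step 4: cancellation by a local unitary.}
Let $M,\zeta$ be as in (b). Replacing $(K,z_1,z_2,Q)$ by $(UKU^*,Uz_1,Uz_2,UQ)$, for a unitary $U$ of $\C^{6N}$, changes neither the cost nor $\xi_l$ and $K_0$. We may thus assume that $Q\xi=\zeta\otimes\xi$ for all $\xi\in\C^6$. Then
\[
z_l=\zeta\otimes\xi_l,\qquad Kz_l=\zeta\otimes K_0\xi_l,\qquad K^*z_l=\zeta\otimes K_0^*\xi_l .
\]
For $\zeta_1=\zeta_2=\zeta$, the matrix \eqref{eq:gram} is $\Theta(\tau,K',z)$ with $K'=L_M(\zeta\zeta^*)\otimes K_0$. By Lemma~\ref{lem:L}, $L_M(\zeta\zeta^*)$ is a Hermitian contraction that fixes $\zeta$. Therefore $\Delta=(K'-K)/s$ has norm $O(\eps)$, and both $\Delta$ and $\Delta^*$ annihilate $z_1$ and $z_2$.

The matrix $A=\Delta\otimes H-\Delta^*\otimes H^*$ is anti-Hermitian and acts only on site $a$. It vanishes on $z_l\otimes\cK$ for $l=1,2$. By \eqref{eq:DE},
\[
[A,\ s\,I\otimes D]=s\,\Delta\otimes[H,H^*]\otimes H'=(K'-K)\otimes E .
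\]
Consequently
\[
e^A(s\,I\otimes D+K\otimes E)e^{-A}=s\,I\otimes D+K'\otimes E+O(\eps^2).
\]
Conjugation by $e^A\oplus e^A$ fixes $J_z\Gamma_\tau J_z^*$, so it sends $\Theta(\tau,K,z)$ to $\Theta(\tau,K',z)+O(\eps^2)$. It also preserves $\tilde c$ and the spectrum. The Lipschitz bound gives $\tilde c(\Theta(\tau,K',z))\le w+\poly\cdot\eps^2$.

\medskip\noindent\textit{Step 5: choice of $\eps$.}
The matrix $G_M\succeq I/2$ is affine in $M$, and $\|G_M-G_0\|=O(N^2\eps)$. Expanding the square root to first order at $G_0$ shows that $V_l^M(V_l^M)^*$ is within $\poly\cdot\eps^2$ of a Hermitian affine function of $M$. Since $\beta$ is linear in $\eps$, we can take for $\eps$ a fixed negative integer power of $n$ such that this error and that of Step 4 are at most $n^{-\alpha}\beta$. This proves (b) and (c).

Besides $n,N,M$, the output depends only on $w,\Gamma_\tau^{1/2},D,E,K_0,\xi_1,\xi_2$. These form a bounded number of bounded scalars, and \eqref{eq:V} is $\poly$-Lipschitz in them. Their first $O(\log n)$ binary digits are the advice in (d).
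\end{proof}

\subsection{NP-hardness}\label{sec:np}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)(a)]
We reduce from $3$-colorability. Consider a graph with edge set $\cE$ on $v$ vertices, with $v$ large. Put $N=3v$ and $n=N^3$. Index the coordinates of $u$ by a vertex $i$ and a color $a\in\mathbb Z_3$, and define $M\in\cM_N$ by
\[
N^2\,u^TMu=\sum_i\Big(\sum_au_{ia}-\frac1v\sum_{j,a}u_{ja}\Big)^2+\sum_{\{i,j\}\in\cE}\sum_au_{ia}u_{ja}.
\]
This form is nonnegative on the simplex. Apply Proposition~\ref{prop:core} with $\tilde c=c$ and with $\alpha\ge2$ large enough for (A2). Put
\[
\rho=V_1^M(V_1^M)^*/N,\qquad\nu=V_2^M(V_2^M)^*/N .
\]

Suppose that $\chi$ is a proper coloring. The vectors
\begin{equation}\label{eq:zeta}
\zeta=v^{-1/2}\sum_i\pm\, e_{i,\chi(i)+a},\qquad a\in\mathbb Z_3,
\end{equation}
satisfy $u(\zeta)^TMu(\zeta)=0$. The average of $\zeta\zeta^*$ over $a$ and all signs is $I/N$. The pairs $(V_1^M\zeta,V_2^M\zeta)$ thus form a transport plan between $\rho$ and $\nu$ in which every atom has cost at most $w+\beta$.

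Suppose that there is no proper coloring, and let $u$ be in the simplex. Either some vertex has mass below $1/(2v)$, or every vertex has a color of mass at least $1/(6v)$. In the second case the two ends of some edge share such a color. In both cases $u^TMu\ge1/(36v^2N^2)\ge n^{-2}$. The atoms of any plan lie in the ranges of $\rho$ and $\nu$, so each has cost at least $w+10\beta$.

To get rational input, replace each $V=V_l^M$ by the isometry $\hat V(\hat V^*\hat V)^{-1/2}$, where $\hat V$ is a rational approximation of $V$. The projector on its range is rational. By (A2), inverse polynomial accuracy changes the above costs by at most $\beta$. Given the advice, a value of $T_c(\rho,\nu)$ within $\beta$ now decides $3$-colorability. The bounds hold atom by atom, so when $c=d$ is a metric, a value of $W_p^d(\rho,\nu)$ within $\beta$ decides it too, for any $p\in[1,\infty]$.

We remove the advice by self-reduction, as in \cite{KL80}. For each of the polynomially many advice strings, run the following procedure with a polynomial time limit. Go through the non-edges, and add each one if the test says that the graph remains $3$-colorable. With correct advice and a $3$-colorable input, this ends with a complete $3$-partite graph, from which a coloring can be read. We accept if and only if some string produces a proper coloring of the input.
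\end{proof}

\subsection{Lower bounds for semidefinite approximations}\label{sec:sdplb}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)(b)]
Let $q$ be the largest odd integer with $2q^7\le n^{1/3}$, and put $v=q^7$, $N=2v$. Choose an integer $\alpha_0\ge1$ such that $c$ is $n^{\alpha_0}$-Lipschitz on $\cH_n$ for large $n$. With $\kappa=n^{2\alpha_0+1}$, consider the Moreau-type envelope
\[
\tilde c(x,y)=\min_{\|x'\|=\|y'\|=1}\ c(x',y')+\kappa\big(2-|x^*x'|^2-|y^*y'|^2\big).
\]
It is invariant under local unitaries and $2\kappa$-Lipschitz. After aligning phases, $\|x-x'\|^2\le2(1-|x^*x'|^2)$, which gives $0\le c-\tilde c\le n^{2\alpha_0}/\kappa=1/n$. We apply Proposition~\ref{prop:core} to $\tilde c$ with $\alpha=2\alpha_0+2$. Writing $V_l=V_l^M$, we have
\begin{equation}\label{eq:pen}
\min_{\zeta_1,\zeta_2}\tilde c(V_1\zeta_1,V_2\zeta_2)=\min_{\rho,\nu}\ T_c(\rho,\nu)+\kappa\big(2-\Tr(\rho V_1V_1^*)-\Tr(\nu V_2V_2^*)\big).
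\end{equation}
Indeed, the right-hand minimum is attained at pure states, and $\max_{\|\zeta\|=1}|x'^*V_l\zeta|^2=x'^*V_lV_l^*x'$.

Let $F$ have a representation \eqref{eq:rep} of size $R$, with $|F-T_c|\le\beta$. By Proposition~\ref{prop:core}(c), the concave function
\[
\Phi(M)=\inf_{\rho,\nu}\ F(\rho,\nu)+\kappa\big(2-\Tr(\rho\,\Pi_1^M)-\Tr(\nu\,\Pi_2^M)\big)
\]
is within $2\beta$ of \eqref{eq:pen}. The convex set $\mathcal S=\{M\in\cM_N:\Phi(M)\ge w+5\beta\}$ therefore contains every $M\in\cM_N$ with $\mu(M)\ge n^{-\alpha}$, for instance $I/2$, and no $M$ with $\mu(M)=0$. Since $\mu$ is continuous, $\mu>0$ on $\mathcal S$.

The condition $\Phi(M)\ge w+5\beta$ says that an affine function of $Z$, with coefficients affine in $M$, is nonnegative on $\cZ$. Express it by \eqref{eq:dual}, and express $M\in\cM_N$ by $I/2\pm M\succeq0$. This shows that $\mathcal S$ is an affine image of a spectrahedron of size at most $R+1+2N$.

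We now place the knapsack functions inside $\mathcal S$. For a $q$-subset $S$ of $\{1,\dots,v\}$, let $f_S$ be the multilinear polynomial that agrees with $\sigma\mapsto f_q(\sigma_S)$ on $\{0,1\}^v$; see \eqref{eq:knap}. It has degree two and is at least $1/(8q^2)$ on $[0,1]^v$. Its gradient has norm at most $2vq^{-3/2}\le v$ on $\{\sigma\ge0:\sum_i\sigma_i\le v\}$. On the simplex with coordinates $u_{i0},u_{i1}$, define
\[
Q_S(u)=f_S(vu_{11},\dots,vu_{v1})+4q^2v^2\theta^2,\qquad\theta=\Big(\sum_i(vu_{i0}+vu_{i1}-1)^2\Big)^{1/2}.
\]
Truncating each $vu_{i1}$ at $1$ moves the argument of $f_S$ by at most $\theta$. Hence
\[
Q_S(u)\ge\frac1{8q^2}-v\theta+4q^2v^2\theta^2\ge\frac1{16q^2}.
\]
Homogenize $v^{-6}Q_S$ with the sum of the coordinates, and call the resulting matrix $M_S$. For large $n$ we have $\|M_S\|=O(q^2/v)\le1/2$ and $\mu(M_S)\ge v^{-7}\ge n^{-\alpha}$, so $M_S\in\mathcal S$.

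For $\sigma\in\{0,1\}^v$, let $u^\sigma$ put mass $1/v$ on each coordinate $(i,\sigma_i)$. The linear function $M\mapsto(u^\sigma)^TMu^\sigma$ is nonnegative on $\mathcal S$ and equals $v^{-6}f_q(\sigma_S)$ at $M_S$. Lemma~\ref{lem:fact} and Theorem~\ref{thm:LRS} give $R+2N+2\ge2^q$. Since $q$ is of order $n^{1/21}$, the claim follows. We take for $C$ the larger of the exponents obtained here and in Section~\ref{sec:np}.
\end{proof}

\subsection{The Hamming metric on qubits}

Theorem~\ref{thm:main} fixes the number of sites and lets their dimension grow. For the Hamming metric we can also treat the opposite regime, with a much larger gap.

\begin{theorem}\label{thm:ham}
For every $p\in[1,\infty]$ and every constant $\vartheta\ge1$, it is NP-hard to approximate $W_p^{\dH}(\rho,\nu)$ within a factor $\vartheta$, for states of $m$ qubits given as $2^m\times2^m$ matrices. This holds even if $\nu$ is pure.
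\end{theorem}

\begin{proof}
There is $\eps_0>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves at least a fraction $\eps_0$ of the edges monochromatic \cite{FHKS02}. Take such a graph, with $v$ vertices and edge set $\cE$.

For a unit vector $\zeta=(\zeta_i)_i\in(\C^3)^v$ and an edge $e=\{i,j\}$ with $i<j$, put $\zeta_e=\sqrt{v/2}\,(\zeta_i,\zeta_j)\in\C^6$. Then $\sum_e\|\zeta_e\|^2=|\cE|$. Let $A_1,\dots,A_7$ be the Hermitian contractions whose forms at $(x,x')\in\C^3\oplus\C^3$ are $\|x\|^2-\|x'\|^2$, $2\re\overline{x_a}x'_a$ and $2\im\overline{x_a}x'_a$, for $a\in\mathbb Z_3$. On $O=\cE\times\{1,\dots,7\}\times\{\pm\}$, consider the probability distribution
\[
\pi_\zeta(e,l,\pm)=\zeta_e^*(I\pm A_l)\zeta_e/|O| .
\]
Its total variation distance from the uniform distribution is
\begin{equation}\label{eq:tv}
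\delta(\zeta)=\frac1{14|\cE|}\sum_{e,l}\max\big\{\big|\|\zeta_e\|^2-1\big|,\ |\zeta_e^*A_l\zeta_e|\big\}.
\end{equation}
If the graph is $3$-colorable, then $\delta$ vanishes on the vectors \eqref{eq:zeta}.

In the other case, take any unit $\zeta$ and color each vertex $i$ by a coordinate of $\zeta_i$ of largest modulus. For a monochromatic edge $e$, one of its seven terms in \eqref{eq:tv} is at least $1/10$. Otherwise both halves $x,x'$ of $\zeta_e$ would have squared norm at least $2/5$. The common color $a$ would then satisfy $2|x_ax'_a|\ge4/15>\sqrt2/10$, a contradiction. Thus $\delta(\zeta)\ge\eps_0/140$ for all $\zeta$.

Let $m_1=\lceil\log_2(6|O|)\rceil$ and $m_2=\kappa m_1$, for a fixed integer $\kappa\ge6$. The greedy Gilbert--Varshamov construction finds, in polynomial time, words $b(o)\in\{0,1\}^{m_2}$, $o\in O$, at pairwise distance at least $m_2/4$. On $m=m_1+m_2$ qubits, define an isometry and a unit vector by
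\[
V\zeta=|O|^{-1/2}\!\!\sum_{o=(e,l,\pm)}\!\!(I\pm A_l)^{1/2}\zeta_e\otimes e_o\otimes e_{b(o)},\qquad y=|O|^{-1/2}\sum_oe_1\otimes e_o\otimes e_{b(o)},
\]
where the first two factors are stored in the first $m_1$ qubits. Put $\rho=VV^*/(3v)$ and $\nu=yy^*$. The dimension $2^m$ is polynomial in $v$. On the last $m_2$ qubits, the marginals of $V\zeta$ and $y$ are diagonal. They are the images under $b$ of $\pi_\zeta$ and of the uniform distribution.

In the colorable case, the vectors \eqref{eq:zeta} give a plan with atoms $(V\zeta,y)$. By the first bound in \eqref{eq:hambounds}, each atom has $\dH(V\zeta,y)\le2m_1$. In the other case, fix any $\zeta$. Let $\phi$ be the Hamming distance from the last $m_2$ bits to $\{b(o):\pi_\zeta(o)\le1/|O|\}$, truncated at $m_2/4$. The second bound in \eqref{eq:hambounds} gives
\[
\dH(V\zeta,y)\ge\delta(\zeta)\,m_2/4\ge\kappa\,\eps_0\,m_1/560 .
\]
This applies to every atom of every plan. Rational rounding as in Section~\ref{sec:np} changes these distances by at most $1$. For $\kappa$ large enough, the ratio between the two cases exceeds $\vartheta^2$.
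\end{proof}

\section{Concluding examples and perspectives}\label{sec:concl}

\paragraph{Example~\ref{ex:frob} continued.}
The cost $c_0$ is an overlap cost with $\Lambda=2$. Program \eqref{eq:sdp} therefore gives the squared order $2$ distance of \cite{CM25} within $4/t$, together with a plan, using $t$ blocks of size $2\dim\cH$. For $\kappa>0$, orthogonal product basis states have cost $2+2\kappa$ if they differ on one site, and $2+4\kappa$ if they differ on two. So Theorem~\ref{thm:main}(ii) applies to every fixed $\kappa>0$, although the moment problem has the same degree and constraints as for $\kappa=0$. Since the moment relaxation of order $t$ has size $n^{O(t)}$, it needs $t\ge n^{1/23}$ to reach accuracy $n^{-C}$ for large $n$. No block-diagonalization, and no other semidefinite hierarchy, can bring the total size below $2^{n^{1/22}}$.

\paragraph{Example~\ref{ex:ham} continued.}
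The same two pairs are at Hamming distance $1$ and at least $2$. Hence $W_p^{\dH}$ is already hard on two sites, for every $p$. By contrast, $\|\rho-\nu\|_{W_1}$ agrees with it on pure states and is the value of a semidefinite program of polynomial size.

\paragraph{Example~\ref{ex:roof} continued.}
Corollary~\ref{cor:roof} does not require $f$ to be an entanglement monotone or to vanish on product states. Applied to $-f$, it also covers concave roofs. For $m=2$ it applies to $f(x)=\sum_l\phi(s_l)$, where the $s_l$ are the singular values of $x$ and $\phi$ is Lipschitz with $\phi(0)=0$, unless $f$ is constant. This includes the entanglement of formation, whose NP-hardness is due to \cite{Hua14}, the entanglement of assistance, and the convex roof of the negativity.

\paragraph{Perspectives.}
Our dichotomy concerns inverse polynomial accuracy. Theorem~\ref{thm:ham} shows that much coarser approximations can also be hard, and it would be interesting to classify admissible costs at constant accuracy. We do not know what replaces the overlap criterion without (A3), or with more than two marginals. Metrics that depend on a choice of local basis or gate set also lie outside our class.

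\begin{thebibliography}{DMTL21}

\bibitem[BF26]{BF26} E.~Beatty and D.~Stilck Fran\c{c}a. Order $p$ quantum Wasserstein distances from couplings. {\em Ann. Henri Poincar\'e}, 27:787--845, 2026.

\bibitem[Bor25]{Bor25} T.~Borsoni. Convex extensions and optimal transport. arXiv:2512.01722, 2025.

\bibitem[CM16]{CM16} T.~Cubitt and A.~Montanaro. Complexity classification of local Hamiltonian problems. {\em SIAM J. Comput.}, 45:268--316, 2016.

\bibitem[CM25]{CM25} S.~P. Chhatoi and V.~Magron. Approximating the order 2 quantum Wasserstein distance using the moment-SOS hierarchy. arXiv preprint, 2025.

\bibitem[DMTL21]{DMTL21} G.~De Palma, M.~Marvian, D.~Trevisan, and S.~Lloyd. The quantum Wasserstein distance of order 1. {\em IEEE Trans. Inform. Theory}, 67:6627--6643, 2021.

\bibitem[DT21]{DT21} G.~De Palma and D.~Trevisan. Quantum optimal transport with quantum channels. {\em Ann. Henri Poincar\'e}, 22:3199--3234, 2021.

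\bibitem[FECZ22]{FECZ22} S.~Friedland, M.~Eckstein, S.~Cole, and K.~\.Zyczkowski. Quantum Monge--Kantorovich problem and transport distance between density matrices. {\em Phys. Rev. Lett.}, 129:110402, 2022.

\bibitem[FHKS02]{FHKS02} U.~Feige, M.~M. Halld\'orsson, G.~Kortsarz, and A.~Srinivasan. Approximating the domatic number. {\em SIAM J. Comput.}, 32:172--195, 2002.

\bibitem[Fil69]{Fil69} P.~A. Fillmore. On similarity and the diagonal of a matrix. {\em Amer. Math. Monthly}, 76:167--169, 1969.

\bibitem[Gha10]{Gha10} S.~Gharibian. Strong NP-hardness of the quantum separability problem. {\em Quantum Inf. Comput.}, 10:343--360, 2010.

\bibitem[GHR26]{GHR26} S.~Gharibian, C.~Hecht, and D.~Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033, 2026.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

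\bibitem[GPT13]{GPT13} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.}, 38:248--264, 2013.

\bibitem[Gur03]{Gur03} L.~Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. In {\em Proc. STOC}, 2003.

\bibitem[HNW19]{HNW19} A.~W. Harrow, A.~Natarajan, and X.~Wu. Limitations of semidefinite programs for separable states and entangled games. {\em Comm. Math. Phys.}, 366:423--468, 2019.

\bibitem[Hua14]{Hua14} Y.~Huang. Computing quantum discord is NP-complete. {\em New J. Phys.}, 16:033027, 2014.

\bibitem[HZ07]{HZ07} Y.~Huang and S.~Zhang. Complex matrix decomposition and quadratic programming. {\em Math. Oper. Res.}, 32:758--768, 2007.

\bibitem[KL80]{KL80} R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform complexity classes. In {\em Proc. STOC}, 1980.

\bibitem[LRS15]{LRS15} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In {\em Proc. STOC}, 2015. Full version: arXiv:1411.6317.

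\bibitem[LW20]{LW20} C.~D.-Y. Lee and J.~Watrous. Detecting mixed-unitary quantum channels is NP-hard. {\em Quantum}, 4:253, 2020.

\bibitem[Mag25]{Mag25} V.~Magron. Convergence rates for polynomial optimization on set products. arXiv:2505.18580, 2025.

\bibitem[Mil26]{Mil26} T.~Miller. Metricity of separable quantum optimal transport with the Hilbert--Schmidt cost. arXiv:2609.03769, 2026.

\bibitem[MS65]{MS65} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. {\em Canad. J. Math.}, 17:533--540, 1965.

\bibitem[PC19]{PC19} G.~Peyr\'e and M.~Cuturi. Computational optimal transport. {\em Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem[TP23]{TP23} G.~T\'oth and J.~Pitrik. Quantum Wasserstein distance based on an optimization over separable states. {\em Quantum}, 7:1143, 2023.

\bibitem[TP25]{TP25} G.~T\'oth and J.~Pitrik. Quantum Wasserstein distance and its relation to several types of fidelities. arXiv:2506.14523, 2025.

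\bibitem[Wat13]{Wat13} J.~Watrous. Simpler semidefinite programs for completely bounded norms. {\em Chicago J. Theoret. Comput. Sci.}, 2013(8), 2013.

\end{thebibliography}
\end{document}
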